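# A sharp uncertainty principle for primal-dual methods in constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The gap reduction methods of Tran-Dinh and Cevher trade the objective residual against the feasibility gap through two smoothness parameters whose product is bounded below. We ask whether every method faces such a trade-off, and we determine its form. Let $\Phi(R,D)$ and $\Psi(R,D)$ be proposed bounds on the two errors, where $R$ and $D$ bound the norms of a primal and a dual solution. Up to an absolute factor in $T$, a deterministic method attains both bounds with $T$ matrix-vector products if and only if $\Psi(R,0)\ge R/T$ and the Young-type inequality $\Phi(R,0)+D\Psi(0,D)\ge RD/T$ holds. For fixed-step methods, we prove that the smoothed gap estimate is the exact frontier, up to one iteration. For a quadratic objective bound, we find the sharp constant of the trade-off and show that adaptivity improves it by a factor of exactly four.

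**Keywords:** Smoothed gap; excessive gap technique; lower complexity bounds; Fenchel conjugacy; Bernstein inequality.

## 1 Introduction

We study the accuracy with which one can solve the constrained convex problem

$$f^\star:=\min_{x\in\mathbb R^n}\{f(x):Ax=b\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $A\in\mathbb R^{m\times n}$ is accessed through products with $A$ and $A^\top$. A simple domain constraint can be included in $f$. We place the starting point at the origin and scale the constraints so that $\|A\|\le1$.

An approximate solution $\bar x$ has two errors: the objective residual $f(\bar x)-f^\star$ and the feasibility gap $\|A\bar x-b\|$. Their guarantees involve bounds $R\ge\|x^\star\|$ and $D\ge\|y^\star\|$ on a primal-dual solution, which the user rarely knows. Tran-Dinh and Cevher [14] observed that, in their framework, improving one guarantee worsens the other. This leads to our question: *which pairs of guarantees can a single method deliver, for all $R$ and $D$ at once, with $T$ matrix-vector products?*

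### 1.1 The role of the two smoothness parameters

With Euclidean prox-functions, the smoothed gap of [14] is $G_{\gamma\beta}(x,y):=f_\beta(x)-g_\gamma(y)$, where

$$f_\beta(x):=f(x)+\tfrac1{2\beta}\|Ax-b\|^2,\qquad g_\gamma(y):=\min_x\big\{f(x)+\langle y,Ax-b\rangle+\tfrac\gamma2\|x\|^2\big\}.$$

Nesterov's excessive gap condition $G_{\gamma\beta}(\bar x,\bar y)\le0$ [12] implies

$$f_\beta(\bar x)\le f^\star+\tfrac\gamma2\|x^\star\|^2.\tag{2}$$

Since $f(\bar x)-f^\star\ge-D\|A\bar x-b\|$, solving a quadratic inequality gives

$$f(\bar x)-f^\star\le\tfrac\gamma2R^2,\qquad \|A\bar x-b\|\le\beta D+\sqrt{\beta^2D^2+\gamma\beta R^2};\tag{3}$$

*cf.* [14, Lemma 3] and [15, Lemma 1]. The update rules in [14] require $\gamma\beta=\Omega(1/T^2)$, which is interpreted there as an uncertainty principle. That requirement comes from sufficient conditions for particular schemes, so it does not constrain other methods.

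### 1.2 Towards a principle for all methods: Young's inequality

We locate the conflict in two extreme kinds of problem. In the first, $y^\star=0$ and the solution is far from the origin. In the second, the origin is optimal and the multiplier is large. A method with a limited budget cannot tell them apart. It must move in order to solve the first, and moving makes it infeasible on the second.

As a result, an objective guarantee $\phi(R)$ forces a feasibility gap of at least

$$\frac1D\,\phi^*\Big(\frac{D}{T+1}\Big),$$

where $\phi^*$ is the Fenchel conjugate. The relation $\gamma\beta=\Omega(1/T^2)$ is the case $\phi(R)=\gamma R^2/2$. We prove that this and the classical bound for linear equations are the only obstructions.

### 1.3 Existing bounds and their limitations

**Limitation 1: *Lower bounds do not couple the two errors.*** Nemirovsky [11] proved the bound $\Omega(R/T)$ for the residual of linear equations. Ouyang and Xu [13] proved bounds of order $RD/T$ for $|f(\bar x)-f^\star|$ and $R/T$ for the feasibility gap. These match (3) when $\gamma$ is tuned with knowledge of $D/R$. They do not exclude a single method that attains both orders on every instance.

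**Limitation 2: *Upper bounds disagree about the trade-off.*** The bounds in [5,12,14,15] all exhibit it. In contrast, level-set methods [1] return points with $f(\bar x)\le f^\star$ after logarithmically many certified solves of constrained least-squares problems. On a bounded domain of known size, they avoid the trade-off up to a logarithm. To our knowledge, no result identifies when the trade-off is necessary, or which trade-offs other than (3) are possible.

### 1.4 Our contributions

(a) We characterize all attainable pairs of guarantees, up to an absolute factor in the number of products (Theorem 3). In particular, no method attains the optimally tuned bounds on all instances.

(b) We construct a method that realizes the trade-off for every finite, superlinear convex $\phi$ (Theorem 2).

(c) For fixed-step methods, we prove a lower bound on the product of the two errors. We also show that (3), including its constants, is their exact frontier up to one iteration (Theorem 4).

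(d) For quadratic $\phi$, we compute the sharp asymptotic constant of the trade-off. It is $1/2$ for general methods and $2$ for fixed-step methods (Theorem 5).

Several of our tools have precedents. The resisting oracle follows [11], and the use of polynomials against fixed-step methods follows [2]. Our general method combines constraint aggregation [7] with a low-rank model of $A$, an idea used for matrix games in [9]. Conjugate pairs of guarantees occur in unconstrained online learning [6,10], and the cost of unknown parameters in stochastic optimization is studied in [4]. Those models have adversarial or noisy gradients, whereas our oracle is exact.

*Remark 1* All methods here are deterministic, and we count only products with $A$ and $A^\top$. The method in (b) solves convex subproblems that are more expensive than a proximal step. The methods in (c) and (d) need only proximal steps and, in (d), two values of $f$.

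### 1.5 Paper organization

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 matches it. Sections 5 and 6 give the sharp results. Section 7 treats special cases and general set constraints. The lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Problem classes

All vector norms are Euclidean. A *KKT pair* of (1) is a pair $(x^\star,y^\star)$ with $Ax^\star=b$ and $-A^\top y^\star\in\partial f(x^\star)$. It satisfies

$$f(x)-f^\star\ge-\langle y^\star,Ax-b\rangle\qquad\text{for all }x.\tag{4}$$

For $R,D\ge0$, let $\mathcal P(R,D)$ be the class of instances $(f,A,b)$, of any dimensions, that satisfy $\|A\|\le1$ and have a KKT pair with $\|x^\star\|\le R$ and $\|y^\star\|\le D$.

### 2.2 Methods and guarantees

**Definition 1** For $T\ge1$, a *$T$-method* is a deterministic procedure that is given $f$ and $b$ in full, evaluates at most $T$ products of the form $Ax$ or $A^\top y$, and returns a point $\bar x$. Its worst-case errors are

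$$E(R,D):=\sup_{\mathcal P(R,D)}\big(f(\bar x)-f^\star\big),\qquad F(R,D):=\sup_{\mathcal P(R,D)}\|A\bar x-b\|.$$

We let a method return some point on every input, even one without a KKT pair. As in [14], the objective residual is signed. Its lower bound follows from (4).

**Definition 2** A *profile* is a pair $(\Phi,\Psi)$ of continuous functions $\mathbb R_+^2\to\mathbb R_+$ that are nondecreasing in each argument. A method *attains* the profile if $E\le\Phi$ and $F\le\Psi$ on $\mathbb R^2_+$.

## 3 The uncertainty principle for general methods

### 3.1 Two indistinguishable matrices

The following lemma is proved in Appendix A.1.

**Lemma 1** *Let $T\ge1$ and $n=2T+2$, and let $w_0\in\mathbb R^n$ be a unit vector. Consider a deterministic procedure that evaluates at most $T$ products with an $n\times n$ matrix or its transpose. There are matrices $A_0,A_1$ of norm at most one that give the procedure identical answers, and unit vectors $u,v$, such that*

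$$A_0u=0,\qquad\langle w_0,u\rangle=\frac1{\sqrt{T+1}},\qquad A_1^\top v=\frac{w_0}{\sqrt{T+1}}.$$

### 3.2 The lower bound

**Theorem 1** *Every $T$-method satisfies, for all $R,D>0$,*

$$E(R,0)+D\,F(0,D)\ge\frac{RD}{T+1},\qquad F(R,0)\ge\frac R{T+2}.\tag{5}$$

*Proof* Let $\kappa:=1/\sqrt{T+1}$, $b:=0$, and

$$f(x):=\max\{-\kappa D\langle w_0,x\rangle,\ -\kappa^2RD\}.$$

Apply Lemma 1 to the method run on $f$ and $b$. It returns the same $\bar x$ for $A_0$ and $A_1$.

For $A_0$, the point $Ru$ is feasible and minimizes $f$ over $\mathbb R^n$. Thus $(Ru,0)$ is a KKT pair, and $f(\bar x)+\kappa^2RD\le E(R,0)$.

For $A_1$, we have $-A_1^\top(Dv)=-\kappa Dw_0\in\partial f(0)$ and $f(0)=0$. Thus $(0,Dv)$ is a KKT pair, and (4) gives $f(\bar x)\ge-DF(0,D)$. These two estimates prove the first inequality.

The second inequality is the classical one [11], and we derive it for completeness. Take $f:=0$ and $b:=Rw_0/\sqrt{T+2}$, and append the query $A\bar x$ to the method. Apply Lemma 1 with $T+1$ queries to the unknown matrix $A^\top$. For $A=A_1^\top$, the pair $(Rv,0)$ is a KKT pair. Moreover, $A\bar x=A_0^\top\bar x$ is orthogonal to $u$. Hence $\|A\bar x-b\|\ge\langle u,b\rangle=R/(T+2)$. □

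The proof is unchanged if $f$ is restricted to a ball about the origin of radius at least $R$. It therefore also applies under the bounded-domain assumption of [14].

## 4 The conjugate gap reduction method

Throughout this section, $\phi:\mathbb R_+\to\mathbb R_+$ is convex, $\phi(0)=0$, and $\phi(t)/t\to\infty$ as $t\to\infty$. Such a function is nondecreasing, and its conjugate $\phi^*(s):=\sup_{t\ge0}\{st-\phi(t)\}$ is finite.

### 4.1 A smoother built from past products

The framework of [14] uses smoothers of $x$ or of $Ax$. Ours uses $x$ together with the part of $A$ that has been observed.

Fix an integer $k\ge1$. At iteration $j$, we hold subspaces $U_j\subseteq\mathbb R^n$ and $V_j\subseteq\mathbb R^m$, with orthogonal projectors $P_j$ and $Q_j$, such that $AP_j$ and $Q_jA$ are known. Hence the affine map

$$M_j(x):=\frac1{\sqrt3}\Big(x,\ \sqrt k\,(I-P_j)x,\ \sqrt k\,(AP_jx-b),\ k\,Q_j(Ax-b)\Big)$$

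is known, and the convex subproblem

$$\nu_j:=\min_x\big\{f(x)+\phi(\|M_j(x)\|)\big\}\tag{6}$$

requires no further products.

A minimizer $x^j$ exists because $f$ has an affine minorant, $\phi$ is superlinear, and $\|M_j(x)\|\ge\|x\|/\sqrt3$. The function $\phi(\|\cdot\|)$ is finite and convex. By the subdifferential sum and chain rules, it has a subgradient $\mu^j=(\mu^j_0,\mu^j_1,\mu^j_2,\mu^j_3)$ at $M_j(x^j)$ such that $x^j$ minimizes $f+\langle\mu^j,M_j(\cdot)\rangle$. We call $\mu^j$ a *multiplier* of (6).

### 4.2 The algorithmic template

---

**Algorithm 1** (*Conjugate gap reduction*)

**Initialization:** Set $U_1:=\{0\}$ and $V_1:=\{0\}$.

**For** $j=1$ **to** $3k$, **perform:**

1. Find a solution $x^j$ and a multiplier $\mu^j$ of (6). Set $t_j:=\|M_j(x^j)\|$.
2. Compute $u^j:=(I-P_j)(\mu_1^j-A^\top\mu_2^j)$ and $v^j:=(I-Q_j)(Ax^j-b)$.
3. Set $U_{j+1}:=U_j+\mathrm{span}\{u^j\}$ and $V_{j+1}:=V_j+\mathrm{span}\{v^j\}$. Store $Au^j$ and $A^\top v^j$.

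**End for**

**Output:** Let $J'$ consist of the $2k$ indices with the smallest $\nu_j$. Let $J$ consist of the $k$ indices in $J'$ with the smallest $t_j$. Return $\bar x:=\frac1k\sum_{j\in J}x^j$.

---

Ties and nonunique solutions are resolved by any fixed rule. Each iteration uses four products, and the stored vectors determine $AP_{j+1}$ and $Q_{j+1}A$. The algorithm uses neither $R$ nor $D$.

### 4.3 Convergence analysis

An iteration is accurate unless its new directions are strongly correlated with the solution. The next lemma, proved in Appendix A.2, makes this precise. Put

$$\alpha_j:=k\|Q_j(Ax^j-b)\|,\qquad \zeta_j:=\sqrt k\,\|v^j\|.$$

**Lemma 2** *Let $(x^\star,y^\star)$ be a KKT pair with $\|x^\star\|\le R$ and $\|y^\star\|\le D$. For every $j$:*

(a) $\alpha_j^2+\frac12\zeta_j^2\le3t_j^2$.

(b) *If $|\langle u^j,x^\star\rangle|\le R\|u^j\|/\sqrt k$, then $\nu_j\le f^\star+\phi(R)$.*

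(c) *If $|\langle v^j,y^\star\rangle|\le D\|v^j\|/\sqrt k$, then $\nu_j\ge f^\star+\phi(t_j)-3Dt_j/k$.*

**Theorem 2** *Algorithm 1 is a $12k$-method. For all $R\ge0$ and $D>0$, it satisfies*

$$E(R,D)\le\phi(R),\qquad F(R,D)\le\max\Big\{\frac{6R}k,\ \frac1D\,\phi^*\Big(\frac{9D}k\Big)\Big\}.\tag{7}$$

*Proof* The vectors $u^j$ are mutually orthogonal, and so are the vectors $v^j$. By Bessel's inequality, each of the hypotheses in Lemma 2(b) and 2(c) fails for at most $k$ indices.

At least $2k$ indices therefore satisfy $\nu_j\le f^\star+\phi(R)$, and hence all indices in $J'$ do. Since $f(x^j)\le\nu_j$, convexity gives the objective bound.

Let $s:=3D/k$. At least $k$ indices in $J'$ satisfy the hypothesis of Lemma 2(c). For these indices,

$$\phi(t_j)\le\phi(R)+st_j.$$

If $t_j>2R$, then $\phi(R)\le\phi(t_j)/2$ by convexity. In this case $\phi(t_j)\le2st_j$, so $\phi^*(3s)\ge3st_j-\phi(t_j)\ge st_j$. Thus at least $k$ indices in $J'$, and consequently all indices in $J$, satisfy

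$$t_j\le\bar t:=\max\{2R,\ \phi^*(3s)/s\}.$$

Let $\bar\alpha$ and $\bar\zeta$ be the root mean squares of $\alpha_j$ and $\zeta_j$ over $J$. We write $Ax^j-b=Q_j(Ax^j-b)+v^j$ and use the orthogonality of the $v^j$, followed by Lemma 2(a):

$$\|A\bar x-b\|\le\frac{\bar\alpha+\bar\zeta}k\le\frac{\sqrt3}{k}\Big(\bar\alpha^2+\frac{\bar\zeta^2}2\Big)^{1/2}\le\frac{3\bar t}k.$$

This is the feasibility bound in (7). □

### 4.4 The characterization of attainable guarantees

**Theorem 3** *For a profile $(\Phi,\Psi)$, let $N^\star$ be the least positive integer $N$ such that*

$$\Psi(R,0)\ge\frac RN\quad\text{and}\quad\Phi(R,0)+D\,\Psi(0,D)\ge\frac{RD}N\qquad\text{for all }R,D\ge0.\tag{8}$$

*Let $T^\star$ be the least $T$ such that some $T$-method attains the profile. With the convention $\min\emptyset=\infty$,*

$$N^\star-2\le T^\star\le108\,N^\star.$$

*Proof* If a $T$-method attains the profile, Theorem 1 gives (8) with $N=T+2$.

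Conversely, suppose that (8) holds, and define

$$\phi(t):=\sup_{D\ge0}\big\{tD/N-D\Psi(0,D)\big\}.$$

This function is convex and nonnegative, with $\phi(0)=0$. It is superlinear because it has affine minorants of arbitrarily large slope. By (8), $\phi\le\Phi(\cdot,0)$, so it is finite. Its definition also gives $\phi^*(D/N)\le D\Psi(0,D)$.

Run Algorithm 1 with this $\phi$ and $k:=9N$. For $D>0$, Theorem 2 and monotonicity give

$$E(R,D)\le\Phi(R,D),\qquad F(R,D)\le\max\{R/N,\Psi(0,D)\}\le\Psi(R,D).$$

The case $D=0$ follows from $\mathcal P(R,0)\subseteq\mathcal P(R,D)$ and continuity of the profile. □

Only the values of the profile on the two coordinate axes enter (8). In particular, allowing the objective bound to grow with $D$ saves at most a constant factor.

## 5 The exact frontier of fixed-step methods

### 5.1 Fixed-step methods

**Definition 3** A *fixed-step $T$-method* is a finite list of instructions that does not depend on the instance. It starts from $0\in\mathbb R^n$ and $b\in\mathbb R^m$. Each instruction forms one of the following from earlier vectors:

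- a linear combination, with prescribed coefficients, of primal vectors or of dual vectors;
- $\mathrm{prox}_{\lambda f}(x)$, with a prescribed $\lambda>0$;
- $Ax$ or $A^\top y$.

At most $T$ instructions are of the last kind. The output is the last primal vector.

This class contains the schemes ASGARD, ADSGARD and APSGARD of [14] when the prox-functions are $\frac12\|x\|^2$ and $\frac12\|y\|^2$. It also contains the method of [5], with any prescribed averaging or restarts. The number of proximal steps is unrestricted.

### 5.2 The lower bound

We use the following Bernstein-type inequality. It is known in other forms: it is closely related to Baran's inequality [3] for the simplex and to the Heisenberg limit in phase estimation [8]. Appendix A.3 gives a short proof.

**Lemma 3** *Let $\ell_1,\dots,\ell_r$ be real polynomials of degree at most $N$ that are nonnegative on $[-1,1]$ and have constant sum $c$. Then, for $|a|<1$,*

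$$\sum_{i:\,\ell_i(a)>0}\frac{\ell_i'(a)^2}{\ell_i(a)}\le\frac{cN^2}{1-a^2}.$$

**Theorem 4** *Every fixed-step $T$-method has the following properties.*

(a) *For all $R,D>0$, even if the coefficients were chosen for these values,*

$$E(R,D)\,F(R,D)\ge\frac{R^2D}{(T+2)^2}.\tag{9}$$

(b) *Suppose that $E(R_0,D)\le\frac\gamma2R_0^2$ for some $\gamma,R_0>0$ and all $D$. Define $\beta$ by $\gamma\beta=(T+2)^{-2}$. Then, for all $R,D\ge0$,*

$$F(R,D)\ge\beta D+\sqrt{\beta^2D^2+\gamma\beta R^2}.\tag{10}$$

*Proof* For $a\in[-1,1]$ and $\xi,\eta\in\mathbb R$, consider the scalar instance

$$f(x)=-a\eta x,\qquad A=a,\qquad b=a\xi.$$

It has the KKT pair $(\xi,\eta)$, and $\mathrm{prox}_{\lambda f}(x)=x+\lambda a\eta$. By induction on the instructions, every computed vector has the form $\xi p_1(a)+\eta p_2(a)$, where $p_1$ and $p_2$ are polynomials of degree at most $T+1$ that vanish at zero. Consequently,

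$$A\bar x-b=\eta q(a)-\xi s(a),\qquad f(\bar x)-f^\star=\xi\eta s(a)-\eta^2q(a).\tag{11}$$

Here $s$ and $q$ are polynomials of degree at most $N:=T+2$, independent of $(\xi,\eta)$, with

$$s(a)=a+O(a^2),\qquad q(a)=q_2a^2+O(a^3).$$

We abbreviate $E:=E(R,D)$ and $F:=F(R,D)$.

(a) By (11), the polynomial $h:=Dq-Rs$ satisfies $-E/D\le h\le F$ on $[-1,1]$. Since $h(0)=0$ and $h'(0)=-R$, both $E$ and $F$ are positive, and we may assume that they are finite. Apply Lemma 3 to $F-h$ and $h+E/D$ at $a=0$:

$$R^2\Big(\frac1F+\frac DE\Big)\le\Big(F+\frac ED\Big)N^2.$$

This is (9).

(b) By hypothesis, $\xi\eta s(a)-\eta^2q(a)\le\frac\gamma2\xi^2$ for $\xi=R_0$ and every $\eta$. Homogeneity and continuity extend this to all $(\xi,\eta)$. Taking $\eta=1$ and $\xi=s(a)/\gamma$ gives $s^2\le2\gamma q$ on $[-1,1]$. Hence $q\ge0$ there, and $q_2\ge1/(2\gamma)$.

We may assume that $(R,D)\ne(0,0)$ and $F<\infty$. The instances with $(\xi,\eta)=(\pm R,D)$ show that $F\ge Dq+R|s|$ on $[-1,1]$, so $F>0$. The polynomials

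$$2Dq,\qquad F-Dq+Rs,\qquad F-Dq-Rs$$

are therefore nonnegative on $[-1,1]$, and their sum is $2F$. Apply Lemma 3 and let $a\to0$ through nonzero values:

$$\frac{4D}\gamma+\frac{2R^2}F\le8Dq_2+\frac{2R^2}F\le2FN^2.$$

Thus $F^2-2\beta DF-\gamma\beta R^2\ge0$, which gives (10). □

### 5.3 A matching scheme

The lower bound (10) is the same expression as the upper bound (3). It remains to compare the values of $\gamma\beta$.

Given $k\ge1$ and $\gamma,\beta>0$ with $\gamma\beta=(2k)^{-2}$, set $\tau:=1/(\gamma k)$ and $\sigma:=1/(\beta k)$. Starting from $z^0:=0$ and $y^0:=-\sigma b/2$, iterate

$$\begin{cases}x^j:=\mathrm{prox}_{(\tau/2)f}\big(z^j-\frac\tau2A^\top y^j\big),\\ z^{j+1}:=2x^j-z^j,\\ y^{j+1}:=y^j+\sigma(Az^{j+1}-b).\end{cases}\tag{12}$$

This is the method of Chambolle and Pock [5] with relaxation parameter two. The next lemma is a form of their ergodic estimate, verified for our initialization in Appendix A.4.

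**Lemma 4** *The point $\bar x:=\frac1k\sum_{j=0}^{k-1}x^j$ is computed with $2k-1$ products and satisfies (2), and hence (3).*

For odd $T$, a fixed-step method thus attains (3) with $\gamma\beta=(T+1)^{-2}$. By Theorem 4(b), no fixed-step method with fewer products and the same objective bound has a smaller worst-case feasibility gap at any $(R,D)$. Letting $\gamma\to0$ in (3), with $\gamma\beta$ fixed, shows that the constant in (9) is asymptotically sharp as well.

## 6 The sharp constant and the value of adaptivity

### 6.1 An adaptive correction step

Inequality (2) bounds $f_\beta(\bar x)$, whereas the objective guarantee concerns only $f(\bar x)$. An adaptive method can measure the difference and exchange it for feasibility.

Fix $\varepsilon>0$ and an integer $k'\ge1$. Let $\bar x$ be the point in Lemma 4 for $(k,\gamma,\beta)$. Let $x'$ be the point for $(k',\gamma',\beta')$, where $\beta':=\varepsilon\beta/2$ and $\gamma'\beta'=(2k')^{-2}$. Return

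$$\hat x:=(1-\lambda)\bar x+\lambda x',\qquad\lambda:=\begin{cases}1&\text{if }f(x')\le f_\beta(\bar x),\\[2pt] \dfrac{\|A\bar x-b\|^2}{2\beta\,(f(x')-f(\bar x))}&\text{otherwise.}\end{cases}\tag{13}$$

The following estimate is proved in Appendix A.5.

**Lemma 5** *The method (13) uses at most $2k+2k'$ products and satisfies*

$$E(R,D)\le\frac\gamma2R^2,\qquad F(R,D)\le\Big(\frac12+\varepsilon\Big)\beta D+\Big(1+\frac1{\sqrt{2\varepsilon}}\Big)\frac R{2k'}.$$

### 6.2 The two constants

**Theorem 5** *Fix $\gamma>0$. Let $\theta_T$ be the infimum of $\sup_{D>0}F(0,D)/D$ over all $T$-methods with $E(R,D)\le\frac\gamma2R^2$ for all $R,D$. Let $\theta_T^{\mathrm{fs}}$ be the same infimum over fixed-step $T$-methods. Then*

$$\lim_{T\to\infty}T^2\gamma\,\theta_T=\frac12,\qquad\lim_{T\to\infty}T^2\gamma\,\theta_T^{\mathrm{fs}}=2.$$

*Proof* Theorem 1 with $R=D/(\gamma(T+1))$ gives $\gamma\theta_T\ge\frac1{2(T+1)^2}$. For $T\ge4$, apply Lemma 5 with $k'=1$ and $k=\lfloor T/2\rfloor-1$, and let $\varepsilon\to0$. This gives $\gamma\theta_T\le\frac1{2(2k)^2}$.

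Theorem 4(b) gives $\gamma\theta^{\mathrm{fs}}_T\ge2/(T+2)^2$. Lemma 4 with $k=\lceil T/2\rceil$ gives $\gamma\theta^{\mathrm{fs}}_T\le2/T^2$. □

Choosing $k'=\lceil\varepsilon k\rceil$ instead keeps the term in $R$ of order $R/T$ for each fixed $\varepsilon$. The constant $1/2$ then increases only by a factor $1+O(\varepsilon)$.

## 7 Special instances and extensions

### 7.1 Power-type guarantees

Let $p,q>1$ satisfy $1/p+1/q=1$. By Theorem 1, the objective bound $\gamma R^p/p$ forces

$$F(0,D)\ge\frac{(D/\gamma)^{q-1}}{q\,(T+1)^q}.$$

Theorem 2 attains this dependence on $D$, $\gamma$ and $T$. The exponents of $R$ in $E$ and of $D$ in $DF$ are therefore Hölder conjugate, and the smoothed gap is the self-conjugate case.

### 7.2 No method is tuning-free

With $\gamma\beta=T^{-2}$, the choice $\gamma=D/(RT)$ in (3) gives errors $O(RD/T)$ and $O(R/T)$. No single method has these bounds for all $R$ and $D$. More generally, suppose only that a $T$-method satisfies $E(R,0)\le CR$ for all $R$. Letting $R\to\infty$ in (5) gives $F(0,D)=\infty$ for every $D>C(T+1)$.

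### 7.3 A known radius

Fix $\hat R,\varepsilon>0$. The profile

$$\Phi(R,D)=\frac{\max\{R-\hat R,0\}^2}{4\varepsilon N^2},\qquad\Psi(R,D)=\frac{\max\{R,\hat R\}}N+\varepsilon D$$

satisfies (8) by the inequality of arithmetic and geometric means. Its objective bound vanishes for $R\le\hat R$, so adaptive methods can violate (9). This explains the behavior of level-set methods [1]. An adaptive method faces the trade-off because it does not know the distance to the solution. A fixed-step method faces it even when that distance is known.

### 7.4 Extension to general set constraints

Consider the constraint $Ax-b\in\mathcal K$ of [14], where $\mathcal K$ is a known closed convex set and feasibility is measured by $\mathrm{dist}(A\bar x-b,\mathcal K)$. The lower bounds remain valid because $\mathcal K=\{0\}$ is allowed.

For the upper bound, let $\delta_{\mathcal K}$ be the indicator function of $\mathcal K$, and minimize $f(x)+\delta_{\mathcal K}(z-b)$ subject to $(Ax-z)/\sqrt2=0$. The new constraint matrix has norm at most one. A KKT pair of the original problem gives the KKT pair $((x^\star,Ax^\star),\sqrt2y^\star)$, so the new instance lies in $\mathcal P(\sqrt2R,\sqrt2D)$. Theorem 2, applied with $\phi(\cdot/\sqrt2)$, yields

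$$f(\bar x)-f^\star\le\phi(R),\qquad\mathrm{dist}(A\bar x-b,\mathcal K)\le\max\Big\{\frac{12R}k,\ \frac1D\phi^*\Big(\frac{18D}k\Big)\Big\}.$$

Hence Theorem 3 holds for this template with $216$ in place of $108$.

## A Appendix: Proofs of the lemmas

### A.1 The proof of Lemma 1: Indistinguishable matrices

We may assume that exactly $T$ queries are made. Let $H_0$ and $H_1$ be the primal and dual copies of $\mathbb R^n$. We identify $A$ with the symmetric operator $(x,y)\mapsto(A^\top y,Ax)$ on $H_0\oplus H_1$, and we regard $w_0$ as an element of $H_0$.

Set $\omega_1=\omega_{T+1}:=1/\sqrt2$ and $\omega_t:=1/2$ for $2\le t\le T$. We construct orthonormal vectors $w_t\in H_{t\bmod2}$ and write

$$S_t:=\sum_{i=1}^t\omega_i\big(w_{i-1}w_i^\top+w_iw_{i-1}^\top\big).$$

Each $S_t$ is symmetric and maps $H_0$ into $H_1$ and $H_1$ into $H_0$, so it represents an $n\times n$ matrix.

When the $t$-th query $q_t$ arrives, choose $w_t$ orthogonal to $w_0,\dots,w_{t-1}$ and to $q_1,\dots,q_t$, and answer $S_tq_t$. At the end, choose $w_{T+1}$ orthogonal to all previous $w_t$ and $q_t$. There are at most $2T+1<n$ conditions, so these choices are possible. Since $w_i\perp q_t$ for $i\ge t$, both $S_T$ and $S_{T+1}$ reproduce every answer.

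Put $c_0=c_{T+1}:=1/\sqrt2$ and $c_t:=1$ for $1\le t\le T$. Then

$$\omega_tc_{t-1}=\omega_{t+1}c_{t+1}=\tfrac12\qquad(1\le t\le T).\tag{14}$$

In the basis $(w_t)$, the matrix of $S_{T+1}$ is symmetric and entrywise nonnegative, and it fixes the positive vector $(c_t)$. Its norm is therefore one. Its compression $S_T$ has norm at most one.

Now define

$$\tilde u:=\sum_{0\le2i\le T+1}(-1)^ic_{2i}w_{2i},\qquad\tilde v:=\sum_{1\le2i+1\le T+1}(-1)^ic_{2i+1}w_{2i+1}.$$

Both vectors have squared norm $(T+1)/2$. One sum ends at $w_T$, and we apply $S_T$ to it. The other ends at $w_{T+1}$, and we apply $S_{T+1}$ to it. By (14), the contributions of consecutive terms cancel. The image of $\tilde u$ is $0$, and the image of $\tilde v$ is $w_0/\sqrt2$.

Let $A_0$ be the matrix used for $\tilde u$ and $A_1$ the matrix used for $\tilde v$. Normalizing $\tilde u$ and $\tilde v$ gives the claim. □

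### A.2 The proof of Lemma 2: One iteration of Algorithm 1

(a) Since $\|A\|\le1$,

$$\|v^j\|\le\|Ax^j-b\|\le\|(I-P_j)x^j\|+\|AP_jx^j-b\|.$$

Hence $\zeta_j^2/2\le k\|(I-P_j)x^j\|^2+k\|AP_jx^j-b\|^2$. Adding $\alpha_j^2$ gives a quantity that is at most $3\|M_j(x^j)\|^2$.

(b) Write $\mu:=\mu^j$. The conjugate of $\phi(\|\cdot\|)$ is $\phi^*(\|\cdot\|)$. Fenchel's equality and the defining property of $\mu$ give

$$\nu_j=f(x^j)+\langle\mu,M_j(x^j)\rangle-\phi^*(\|\mu\|)\le f^\star+\langle\mu,M_j(x^\star)\rangle-\phi^*(\|\mu\|).$$

Because $Ax^\star=b$, the last block of $M_j(x^\star)$ vanishes, and $AP_jx^\star-b=-A(I-P_j)x^\star$. Using the hypothesis and $\|u^j\|\le\|\mu_1\|+\|\mu_2\|$, we obtain

$$\sqrt3\,\langle\mu,M_j(x^\star)\rangle=\langle\mu_0,x^\star\rangle+\sqrt k\,\langle u^j,x^\star\rangle\le R\big(\|\mu_0\|+\|\mu_1\|+\|\mu_2\|\big)\le\sqrt3\,R\|\mu\|.$$

Thus $\nu_j\le f^\star+R\|\mu\|-\phi^*(\|\mu\|)\le f^\star+\phi(R)$.

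(c) By (4) and the hypothesis,

$$f^\star-f(x^j)\le\langle y^\star,Q_j(Ax^j-b)\rangle+\langle y^\star,v^j\rangle\le\frac Dk(\alpha_j+\zeta_j).$$

Part (a) and the Cauchy–Schwarz inequality give $\alpha_j+\zeta_j\le3t_j$. The claim follows from $\nu_j=f(x^j)+\phi(t_j)$. □

### A.3 The proof of Lemma 3: The polynomial inequality

We use two classical facts.

- *The Fejér–Riesz theorem.* A nonnegative trigonometric polynomial of degree at most $N$ in $\vartheta$ equals $|p(e^{\mathrm i\vartheta})|^2$ for a complex polynomial $p$ of degree at most $N$.
- *Bernstein's inequality.* A complex trigonometric polynomial $h$ of degree at most $N$ satisfies $\sup|h'|\le N\sup|h|$.

The first gives polynomials $p_i$ of degree at most $N$ with $\ell_i(\sin2\vartheta)=|p_i(e^{2\mathrm i\vartheta})|^2$. Set $\psi_i(\vartheta):=e^{-\mathrm iN\vartheta}p_i(e^{2\mathrm i\vartheta})$. The vector $\psi=(\psi_i)$ is a trigonometric polynomial of degree at most $N$, and $\|\psi\|^2\equiv c$. Applying Bernstein's inequality to its inner product with each unit vector gives $\|\psi'\|^2\le cN^2$.

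Differentiating $\ell_i(\sin2\vartheta)=|\psi_i(\vartheta)|^2$ and writing $a=\sin2\vartheta$, we find

$$(1-a^2)\,\ell_i'(a)^2\le\ell_i(a)\,|\psi_i'(\vartheta)|^2.$$

Divide by $\ell_i(a)$ where it is positive, and sum over $i$. □

### A.4 The proof of Lemma 4: The fixed-step scheme

The points $x^0,\dots,x^{k-1}$ require $k$ products with $A^\top$ and $k-1$ with $A$. The proximal step gives $\tau^{-1}(z^j-z^{j+1})-A^\top y^j\in\partial f(x^j)$. Since $x^j=(z^j+z^{j+1})/2$,

$$f(x^j)-f^\star+\langle y^j,Ax^j-b\rangle\le\frac1{2\tau}\big(\|z^j-x^\star\|^2-\|z^{j+1}-x^\star\|^2\big).\tag{15}$$

Put $d^j:=Az^j-b$ and $\hat y^j:=y^j-\frac\sigma2d^j$. Then $\hat y^0=0$ and $\hat y^{j+1}=y^j+\frac\sigma2d^{j+1}$. Since $Ax^j-b=(d^j+d^{j+1})/2$, it follows that $\hat y^k=\sigma k(A\bar x-b)$ and

$$\langle y^j,Ax^j-b\rangle=\frac1{2\sigma}\big(\|\hat y^{j+1}\|^2-\|\hat y^j\|^2\big)-\frac\sigma8\big(\|d^{j+1}\|^2-\|d^j\|^2\big).$$

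Summing (15) and using convexity, we obtain

$$k\big(f(\bar x)-f^\star\big)+\frac{\sigma k^2}2\|A\bar x-b\|^2\le\frac{\|x^\star\|^2}{2\tau}-\frac{\|z^k-x^\star\|^2}{2\tau}+\frac\sigma8\|d^k\|^2.$$

We have $\tau\sigma=4$ and $\|d^k\|\le\|z^k-x^\star\|$, so the last two terms have a nonpositive sum. Dividing by $k$ gives (2). □

### A.5 The proof of Lemma 5: The adaptive correction

The two runs and the evaluation of $A\bar x$ use $2k+2k'-1$ products. In both cases of (13), $\lambda\in[0,1]$, and convexity gives $f(\hat x)\le f_\beta(\bar x)$. The objective bound follows from (2).

By (3) for the second run,

$$\|Ax'-b\|\le2\beta'D+\sqrt{\gamma'\beta'}\,R=\varepsilon\beta D+\frac R{2k'}.\tag{16}$$

Let $\rho:=\|A\bar x-b\|$ and $w:=(1-\lambda)\rho$. Since $\|A\hat x-b\|\le w+\|Ax'-b\|$, it remains to bound $w$. We may assume that $w>0$, so that the second case of (13) applies.

Put $e:=\gamma'R^2/2$ and $\tilde D:=D+e/\rho$. By (3) and (4),

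$$0<f(x')-f(\bar x)\le e+D\rho=\tilde D\rho.$$

Thus $\lambda\ge\rho/(2\beta\tilde D)$. Since $w\le\rho$,

$$w\le\rho-\frac{\rho^2}{2\beta\tilde D}\le\frac{\beta\tilde D}2\le\frac{\beta D}2+\frac{\beta e}{2w}.$$

Solving this inequality gives

$$w\le\frac{\beta D}2+\sqrt{\frac{\beta e}2}=\frac{\beta D}2+\frac R{2k'\sqrt{2\varepsilon}}.$$

Adding (16) completes the proof. □
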